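\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}}
\newcommand{\pf}{\medskip\noindent\textbf{Proof.} }
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\textbf{ILU Factors with Sparse Exact Inverses for H-Matrices}}

\bigskip

\textbf{Abstract}
\end{center}

We prove that every real nonsingular H-matrix of order $n$ has, after a symmetric permutation, a preconditioner $LD^{-1}U$ whose triangular factors and their exact inverses all have $n(\log n)^{O(1)}$ nonzero entries. With a suitable splitting of $D$, the two-sided preconditioned matrix has spectral condition number $(\log n)^{O(1)}$. Both bounds depend on $n$ alone, and symmetry is not assumed. One matrix is thus both a sparse ILU preconditioner and a sparse factored approximate inverse. This is an existence theorem, and no fast construction is claimed. We also show that symmetric factorizations with the sign pattern that dropping produces on M-matrices cannot achieve these bounds.

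\section*{1. Introduction}

Suppose that a large sparse system $Ax=b$, with $A\in\R^{n\times n}$, is to be solved by a preconditioned Krylov subspace method. Triangular matrices give rise to two kinds of preconditioner. An incomplete LU (ILU) preconditioner has the form $M=LD^{-1}U$, where $L$ and $U^T$ are sparse and lower unitriangular and $D$ is diagonal. It is applied by substitution. A factored approximate inverse, such as FSAI \cite{FSAI}, AINV \cite{AINV} or FAPINV \cite{Zhang}, stores sparse triangular factors of $M^{-1}=ZDW$. It is applied by matrix-vector products, which is better suited to parallel computation.

Salkuyeh, Rafiei and Roohani \cite{SRR} obtain both kinds from one process. The forward FAPINV recurrences for the columns of $Z$ and the rows of $W$ read
\begin{equation}\label{rec}
z_j=e_j-\sum_{i<j}U_{ij}z_i,\qquad w_j=e_j^T-\sum_{i<j}L_{ji}w_i ,
\end{equation}
so their multipliers are the entries of $U=Z^{-1}$ and $L=W^{-1}$. The ILUFF algorithm of \cite{SRR} runs (\ref{rec}) with dropping and keeps the multipliers. Related connections are found in \cite{RIF,BS}. The theory in \cite{SRR} concerns the absence of breakdown for H-matrices. Here $A$ is an \emph{H-matrix} if the matrix $\hat A$ with diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$ is nonsingular and $\hat A^{-1}\ge0$. Sparsity and convergence are studied there by experiment.

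This leaves a basic question. Does an H-matrix have any effective preconditioner for which all four matrices $L,U,W,Z$ are sparse?

Much is known about $L$ and $U$ alone. Accurate sparse factors exist for symmetric diagonally dominant matrices \cite{LPS,KS} and for directed Laplacians \cite{Cohen}. These works do not bound the fill in $L^{-1}$ and $U^{-1}$. The inverse chains of \cite{PS,Cheng} use a number of sparse factors that grows with the condition number, and their product need not be sparse. Sparsity in both directions is known in geometric settings. Biorthogonal wavelets \cite{CDF} have it on regular grids, but are in general not triangular. The hierarchical basis \cite{Yser} has it and is triangular. Its condition number is polylogarithmic for two-dimensional elliptic problems, but grows as a power of $n$ in three dimensions \cite{Ong}.

We answer the question for all H-matrices. Write $\nnz$ for the number of nonzero entries, and $\kappa_2$ for the ratio of the extreme singular values.

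\head{Theorem 1.} \textit{There is an absolute constant $C$ with the following property. Let $A\in\R^{n\times n}$, $n\ge2$, be an H-matrix. After a symmetric permutation of $A$, there are lower unitriangular matrices $L$, $U^T$ and nonsingular diagonal matrices $D_1,D_2$ such that $W=L^{-1}$ and $Z=U^{-1}$ satisfy
\[
\nnz(L)+\nnz(U)+\nnz(W)+\nnz(Z)\le n(\log_22n)^C,
\]
\[
\kappa_2(D_1WAZD_2)\le(\log_22n)^C .
\]
If $A$ is symmetric with positive diagonal, one can take $L=U^T$ and $D_1=D_2$.}

\medskip

The preconditioner is $M=LD^{-1}U$ with $D=D_2D_1$. For its factors, (\ref{rec}) holds exactly and creates nearly linear fill with no dropping. Conjugate gradients on the normal equations of the preconditioned system reduce its residual by a factor $\varepsilon$ in $(\log n)^{O(1)}\log(2/\varepsilon)$ steps, none of which needs a triangular solve. In the symmetric case of the theorem, ordinary conjugate gradients can be used. We make no claim about GMRES for nonsymmetric $A$.

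The proof has two parts. We first write the identity exactly as a product of two sparse, bounded, rectangular matrices. We then make these square and triangular by storing the surplus coefficients in a small fraction of the unknowns. The second part borrows the idea of the Whitehead lemma and the Eilenberg swindle from algebraic $K$-theory; see \cite{Weibel}. Other borrowed ideas are credited where they are used.

Section 2 reviews the tools and reduces the problem to a symmetric one. Sections 3 and 4 contain the two parts of the proof. Section 5 shows that the usual sign pattern has to be given up, and Section 6 concludes.

\section*{2. A review of the tools}

We write $\alpha\lesssim\beta$ if $\alpha\le(\log_22n)^C\beta$ for an absolute constant $C$. The Euclidean norm is $|\cdot|$. A linear map is \emph{bounded} if its norm is $\lesssim1$. A matrix is \emph{row sparse} if every row has $\lesssim1$ nonzero entries. A product of a fixed number of row sparse matrices is row sparse, and
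\begin{equation}\label{nnz}
\nnz(XY)\lesssim\nnz(X)\quad\text{if $Y$ is row sparse.}
\end{equation}
We use two published results.

\medskip
\noindent\textbf{(R1)} \cite{BSS} Let $q$ be a nonnegative combination of squares of linear forms in $N$ variables. There is a nonnegative combination $q'$ of at most $36N$ of these squares with $q\le q'\le2q$.

\medskip
\noindent\textbf{(R2)} The edges of a simple unweighted graph on $N$ vertices can be partitioned into subgraphs whose normalized Laplacians have second eigenvalue $\Omega(1/\log^2N)$, with each vertex in $O(\log N)$ subgraphs. This is the decomposition theorem of \cite[Section 7]{ST}, applied repeatedly to the edges it leaves over, together with Cheeger's inequality.

\medskip

The norm in the next lemma is that of Cohen et al.\ \cite{Cohen}. We include a proof, since we allow entries of either sign.

\head{Lemma 1.} \textit{Let $A$ have positive diagonal and be strictly diagonally dominant by rows and by columns. There is a symmetric, strictly diagonally dominant $F$ with positive diagonal such that $\kappa_2(F^{-1/2}AF^{-1/2})\lesssim1$.}

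\pf Schur complements inherit the hypotheses. Put $A_0=A$, and suppose that $A_k=(a_{ij})$ has index set $I_k$. Colour $I_k$ with four colours so as to minimize the sum of $|a_{ij}|+|a_{ji}|$ over pairs of equal colour. Let $J$ be the largest class. By minimality, $\sum_{j\in J\setminus\{i\}}(|a_{ij}|+|a_{ji}|)\le a_{ii}/2$ for $i\in J$. Hence $(A_k)_{JJ}$, scaled symmetrically to unit diagonal, has an inverse of norm at most $2$. Eliminate $J$ to obtain $A_{k+1}$. The process ends after $s=O(\log n)$ steps.

Let $q_k(x)=x^TA_kx$, where vectors are restricted to $I_k$, and define $F$ by $\|x\|_F^2=x^TFx=\sum_kq_k(x)$. Let $r_i,r_i'>0$ be the row and column excesses of $A_k$, and let $s_{ij}$ be the sign of $a_{ij}$. Then
\[
2q_k(x)=\sum_{i\ne j}|a_{ij}|(x_i+s_{ij}x_j)^2+\sum_i(r_i+r_i')x_i^2,
\]
\[
(A_kx)_i=\sum_{j\ne i}|a_{ij}|(x_i+s_{ij}x_j)+r_ix_i .
\]
So $F$ has the required form. The Cauchy--Schwarz inequality gives $\sum_i(A_kx)_i^2/a_{ii}\le2q_k(x)$, and likewise for $A_k^T$. Summing the identities
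\[
y^TA_kx-y^TA_{k+1}x=(A_k^Ty)_J^T\,(A_k)_{JJ}^{-1}\,(A_kx)_J
\]
yields $|y^TAx|\le4\|x\|_F\|y\|_F$.

Given $x\ne0$, choose $k$ with $q_k(x)\ge\|x\|_F^2/s$. Let $y$ agree with $x$ on $I_k$ and satisfy $A^Ty=0$ off $I_k$. Then $y^TAx=q_k(x)$. Moreover $q_l(y)=q_k(x)$ for $l\le k$, and $q_l(y)=q_l(x)$ for $l>k$. Thus $\|y\|_F^2\le s\|x\|_F^2$ and $y^TAx\ge s^{-3/2}\|x\|_F\|y\|_F>0$. \qquad$\Box$

\medskip

We also need a weighted form of (R2) that does not depend on the range of the weights.

\head{Lemma 2.} \textit{Let a graph with $N=O(n)$ nodes and positive weights $w_e$ have energy $q(u)=\sum_{e=ab}w_e(u_a-u_b)^2$. Its edges can be partitioned into pieces $K$, with each node in $\lesssim1$ pieces, so that
\begin{equation}\label{var}
\sum_K\min_{z\in\R}\sum_a\deg_K(a)(u_a-z)^2\lesssim q(u)\quad\text{for all }u .
\end{equation}
Here $\deg_K$ is the weighted degree in $K$.}

\pf Merge parallel edges. For an integer $r$, let $\Pi_r$ be the partition into the components formed by the edges of weight at least $2^r$. Give every part a root. A singleton is its own root, and a part of $\Pi_r$ inherits the root of a largest part of $\Pi_{r+1}$ inside it. When the root of a node's part changes, the size of that part at least doubles. So a node meets at most $1+\log_2N$ roots.

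Let $\tau=\lceil3\log_2N\rceil$. Call a node \emph{settled at $r$} if its part in $\Pi_{r+\tau}$ contains more than half of its part in $\Pi_r$. The two parts then have the same root. A node is unsettled for at most $\log_2N$ values of $r$ in each residue class modulo $\tau$.

Let $e=ab$ have weight in $[2^r,2^{r+1})$, and suppose that one end, say $b$, is settled at $r$. Put $e$ into a piece labelled by the root $o$ of its part in $\Pi_r$. Each node lies in $O(\log N)$ such pieces. A path with weights at least $2^{r+\tau}$ joins $b$ to $o$, so $w_e(u_b-u_o)^2\le2N^{-2}q(u)$. With $z=u_o$, the contribution of $e$ to (\ref{var}) is at most
\[
2w_e(u_a-u_b)^2+3w_e(u_b-u_o)^2 .
\]
These contributions sum to at most $5q(u)$.

For each $r$, apply (R2) to the remaining edges with weights in $[2^r,2^{r+1})$. The eigenvalue bound gives (\ref{var}) for the resulting pieces. A node takes part only for those $r$ at which it is unsettled, so it lies in $\lesssim1$ pieces. \qquad$\Box$

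\section*{3. Existence of an exact sparse multilevel expansion}

In this section and the next, $F=(f_{ij})$ is symmetric and strictly diagonally dominant with positive diagonal, and $V=\{1,\dots,n\}$.

We remove the signs with Gremban's double cover \cite{Gremban}, a network on $\Gamma=V\cup(-V)\cup\{0\}$. For $i<j$, join $i$ to $j$ and $-i$ to $-j$ if $f_{ij}<0$. Join $i$ to $-j$ and $-i$ to $j$ if $f_{ij}>0$. These edges have conductance $|f_{ij}|/2$. Join each of $\pm i$ to $0$ with half the excess of row $i$. The network is connected and invariant under $u\mapsto-u$. With conductances $c_{uv}$, put
\[
\E(f)=\sum_{\{u,v\}}c_{uv}(f(u)-f(v))^2,\qquad \Delta f(u)=\sum_vc_{uv}(f(u)-f(v)).
\]
We identify $x\in\R^V$ with its odd extension to $\Gamma$ and write $\|x\|^2=\E(x)$. This equals $x^TFx$. Taking the odd part of a function does not increase $\E$.

For a set $S_k\subseteq V$, let $T_k=S_k\cup(-S_k)\cup\{0\}$. The extension of least energy of a function $f$ on $T_k$ is harmonic off $T_k$, and it is odd if $f$ is odd. Its value at $u$ is $\sum_jh_u^k(j)f(j)$, where $h^k_u$ is a probability vector on $T_k$. Its energy is the energy of $f$ in the Schur complement network on $T_k$, whose weighted degrees are
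\begin{equation}\label{deg}
d_j=\sum_vc_{jv}(1-h^k_v(j)).
\end{equation}
For $x\in\R^{S_k}$, let $\|x\|_k$ be the least norm of an extension of $x$ to $V$. Functions on $S_k$ are always measured in this norm, and coefficient vectors in the Euclidean norm.

\head{Lemma 3.} \textit{One can add edges at $0$, keeping the symmetry and increasing $\|x\|^2$ by a factor of at most $3$, so that the following holds. There are sets $V=S_0\supset\dots\supset S_m=\emptyset$, with levels $V_k=S_k\setminus S_{k+1}$ of size at least $|S_k|/12$, and row vectors $b_j$, $j\in V$, such that:}

\textit{(a) In the network on $T_k$, every $j\in T_k\setminus T_{k+1}$ has total conductance $\gtrsim d_j$ to $T_{k+1}$.}

\textit{(b) For $j\in V_k$, either $b_jx=\delta_jx_j$, or $b_jx=\delta_j(x_j\pm x_{p(j)})$ with $p(j)\in S_{k+1}$. Here $0<\|e_j\|_k\le2\delta_j$.}

\textit{(c) If $B_k$ has the rows $b_j$, $j\in V_k$, then for an absolute constant $C_0\ge1$ and all $x\in\R^{S_k}$,}
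\[
|B_kx|\le C_0\|x\|_k,\qquad\|x\|_k\le C_0\bigl(|B_kx|+\|x|_{S_{k+1}}\|_{k+1}\bigr).
\]

\pf The size condition forces $m\le m_0=\lceil12\ln n\rceil+1$. Put $\theta=1/m_0$. Suppose that $S_k\neq\emptyset$ has been chosen, and let $\delta_j=\|e_j\|_k$ in the current network.

The form $\|x\|_k^2$ is a nonnegative combination of terms $(x_i\pm x_j)^2$ and $x_j^2$. Apply (R1). At least half of the indices occur in at most $144$ of the retained terms. For such an index $j$, the heaviest of its terms has weight at least $\delta_j^2/144$, and we use this term to define $b_j$. A term is used at most twice, so $\sum_j(b_jx)^2=O(\|x\|_k^2)$.

In the graph with edges $\{j,p(j)\}$, no subgraph has more edges than vertices. Hence it has a proper $3$-colouring. Let $c'$ denote conductances in the network on $T_k$. Choose also a $2$-colouring of $S_k$ that minimizes the sum of $c'_{i,j}+c'_{i,-j}$ over pairs $i\ne j$ of equal colour. Let $V_k$ be a largest set of the indices selected above on which both colourings are constant. Then $|V_k|\ge|S_k|/12$, and $p(j)\notin V_k$ for $j\in V_k$. With $\tau_j=c'_{j,-j}$, each $j\in V_k$ has conductance at least $(d_j-\tau_j)/2$ to $T_{k+1}$.

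For $j\in V_k$, add edges of conductance $\theta\tau_j$ from $j$ and $-j$ to $0$. This gives (a) with the factor $\theta/2$. It raises $\|x\|^2$ by $2\theta\sum_j\tau_jx_j^2\le\theta\|x\|^2$. The networks on $T_0,\dots,T_k$ change only by these same edges, so (a) remains true on earlier levels. All additions together cost a factor of at most $(1+\theta)^m\le3$. This proves (b) and the first inequality in (c).

Finally, let $x^\circ$ be the extension of least norm of $x|_{S_{k+1}}$ to $S_k$. The difference $z=x-x^\circ$ is supported on $V_k$. Therefore
\[
\|z\|_k^2\le2\sum_jz_j^2\|e_j\|_k^2\le8|B_kz|^2 .
\]
Applying the first inequality in (c) to $x^\circ$ gives the second. \qquad$\Box$

\medskip

From now on we use the modified network. Define
\[
\rho_k(u,v)=\sum_j|h_u^k(j)-h_v^k(j)|,\qquad\mu_k(u)=\sum_vc_{uv}\rho_k(u,v)^2 .
\]
Since $h^{k+1}_u=\sum_jh_u^k(j)h_j^{k+1}$, we have $\rho_{k+1}\le\rho_k$ and $\mu_{k+1}\le\mu_k$. The next lemma is a Poincar\'e inequality. Its control of the gradients of harmonic measure by an entropy is suggested by work on the localization of electrical flows \cite{SRS,GNS}.

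\head{Lemma 4.} \textit{Let $0\le k<m$ and $\mathcal P(u)=\sum_jh_u^{k+1}(j)(f(u)-f(j))^2$. Then $\sum_u\mu_k(u)\mathcal P(u)\lesssim\E(f)$ for every function $f$ on $\Gamma$.}

\pf We first find a function $\pi$ with
\begin{equation}\label{pot}
0\le\pi\le K\lesssim1,\qquad\pi=0\text{ on }T_{k+1},\qquad\Delta\pi\ge\mu_k\text{ off }T_{k+1}.
\end{equation}
Let $\epsilon=1/|\Gamma|$ and $\gamma=1+\ln|\Gamma|$. For probability vectors $p$ on $T_k$, put
\[
\Phi(p)=\Phi_0-\sum_j(p_j+\epsilon)\ln(p_j+\epsilon),
\]
with $\Phi_0$ chosen so that $\Phi$ vanishes at the point masses. This function is concave, nonnegative and $\gamma$-Lipschitz in the $1$-norm. Its second derivative in a direction $z$ is $-\sum_jz_j^2/(p_j+\epsilon)\le-\frac12(\sum_j|z_j|)^2$.

Set $\phi(u)=\Phi(h^k_u)$. Off $T_k$, harmonicity cancels the linear terms of the Taylor expansion, so $\Delta\phi\ge\mu_k/4$. For $j\in T_k$ we have $\rho_k(j,v)=2(1-h_v^k(j))$. Hence (\ref{deg}) gives $\Delta\phi(j)\ge-2\gamma d_j$ and $\mu_k(j)\le4d_j$.

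The function $\omega(u)=h_u^k(T_k\setminus T_{k+1})$ lies in $[0,1]$, is harmonic off $T_k$, and vanishes on $T_{k+1}$. By Lemma 3(a), $\Delta\omega(j)\gtrsim d_j$ on $T_k\setminus T_{k+1}$. So $\pi=4\phi+K'\omega$ satisfies (\ref{pot}) for a suitable $K'\lesssim1$.

Let $\bar f$ be the harmonic extension of $f|_{T_{k+1}}$ and let $g=f-\bar f$, so that $\E(f)=\E(\bar f)+\E(g)$. Then $\mathcal P=g^2+s$, where $s(u)$ is the variance of $f$ under $h_u^{k+1}$. Both $g$ and $s$ vanish on $T_{k+1}$.

For $\alpha,\beta>0$ we have $(a-b)^2\ge(a^2/\alpha-b^2/\beta)(\alpha-\beta)$. Applying this on every edge to $g$ and $\pi+K$ gives
\[
\E(g)\ge\sum_u\frac{g(u)^2\Delta\pi(u)}{\pi(u)+K}\ge\frac1{2K}\sum_u\mu_k(u)g(u)^2 .
\]
Off $T_{k+1}$ we have $\Delta s(u)=-\Delta(\bar f^2)(u)=\sum_vc_{uv}(\bar f(u)-\bar f(v))^2$. Therefore
\[
\sum_u\mu_ks\le\sum_us\,\Delta\pi=\sum_u\pi\,\Delta s\le2K\E(\bar f).\qquad\Box
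\]

The form $\E$ is positive definite modulo constants, and $\mathcal P$ is unchanged when a constant is added to $f$. So Lemma 4 stays true if the same sufficiently small positive number is added to every $\mu_k(u)$. We do this, and hence all $\mu_k(u)$ are positive.

\head{Lemma 5.} \textit{Let $0\le k\le m$. There are functions $\varphi_i\ge0$ on $\Gamma$, with sum $1$ and supports $\Omega_i$, and convex combinations $\lambda_i$ of point evaluations on $T_k$, such that:}

\textit{(a) Every vertex lies in $\lesssim1$ supports, and $|\varphi_i(u)-\varphi_i(v)|\lesssim\rho_k(u,v)$.}

\textit{(b) If $\Omega_i$ contains $j\in T_k$, then $\lambda_if=f(j)$.}

\textit{(c) The distinct functionals among the $\lambda_i$ have $O(|T_k|)$ nonzero coefficients in total.}

\textit{(d) With $\mu=\mu_{\max(k-1,0)}$, and hence also with $\mu=\mu_k$,}
\[
\sum_i\sum_{u\in\Omega_i}\mu(u)(f(u)-\lambda_if)^2\lesssim\E(f).
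\]

\pf For $k=0$, take the indicators of the vertices and the corresponding evaluations. Let $k\ge1$.

We construct the $\varphi_i$ by the ball growing method of \cite{AP,LS} in the pseudometric $\rho_k$. Put $r=1/(2\log_2|\Gamma|+1)$. At the start of a round, all uncovered vertices are available. Pick an available centre. Find the least integer $a\ge0$ for which the ball of radius $(a+1)r$ has at most twice as many available vertices as the ball of radius $ar$. Then $a\le\log_2|\Gamma|$. The available vertices of the smaller ball form a cluster, and the whole larger ball becomes unavailable. Repeat until no vertex is available.

Each round covers at least half of the uncovered vertices, and its clusters are more than $r$ apart. For a cluster $C_i$, let $\psi_i(u)=\max(0,1-2\rho_k(u,C_i)/r)$. Put $\varphi_i=\psi_i/\sum_l\psi_l$. The denominator is at least $1$, and supports from one round are disjoint. This proves (a). Moreover, each $\Omega_i$ has diameter at most $1$.

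Let $\mathcal P$ be as in Lemma 4, for the level $k-1$. For $u,v\in\Omega_i$ we have $\sum_j\min(h^k_u(j),h^k_v(j))\ge1/2$. Hence
\begin{equation}\label{close}
(f(u)-f(v))^2\le4(\mathcal P(u)+\mathcal P(v)).
\end{equation}
Distinct points of $T_k$ are at distance $2$, so $\Omega_i$ contains at most one of them. If it contains $j\in T_k$, let $\nu_i$ be the point mass at $j$, and note that $\mathcal P(j)=0$. Otherwise let $\nu_i$ be the $\mu$-average of $h_v^k$ over $v\in\Omega_i$. In both cases (\ref{close}) gives
\[
\sum_{u\in\Omega_i}\mu(u)\sum_j\nu_i(j)(f(u)-f(j))^2\le18\sum_{u\in\Omega_i}\mu(u)\mathcal P(u).
\]
Let $f_i$ be the $\mu$-average of $f$ on $\Omega_i$, and let $w_i=\mu(\Omega_i)$. Summing over $i$ and using Lemma 4, we obtain
\begin{equation}\label{star}
\sum_i\sum_{u\in\Omega_i}\mu(u)(f(u)-f_i)^2+\sum_{i,j}w_i\nu_i(j)(f_i-f(j))^2\lesssim\E(f).
\end{equation}

The second sum is the energy of a bipartite graph between the indices $i$ and $T_k$. Apply (R1) to this graph. Every index keeps weighted degree at least $w_i$. If there are more than $|T_k|$ indices, at least half of them keep at most $144$ edges. For each of these, let $\lambda_i$ be evaluation at the end of its heaviest edge, which has weight at least $w_i/144$. Remove these indices from the original bipartite graph and repeat.

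After $O(\log n)$ rounds at most $|T_k|$ indices remain. Apply (R1) once more, and let $\lambda_i$ be the weighted average over the retained edges at $i$. Properties (b) and (c) follow. Each round contributes to $\sum_iw_i(f_i-\lambda_if)^2$ at most a constant times the second sum in (\ref{star}); in the last round this is Jensen's inequality. This proves (d). \qquad$\Box$

\head{Theorem 2.} \textit{There are bounded matrices $Y_k$ and $\Lambda_k$, $0\le k<m$, with
\[
x=\sum_kY_k\Lambda_kx\qquad\text{for all }x\in\R^V .
\]
The matrix $Y_k$ is row sparse and its columns vanish on $S_{k+1}$. The vector $\Lambda_kx$ depends only on $x|_{S_k}$, and $\Lambda_k$ has $\lesssim|S_k|$ rows and $\lesssim|S_k|$ nonzero entries.}

\pf Let $Q_kf=\sum_i(\lambda_if)\varphi_i$, with the data of Lemma 5 on level $k$. Then $Q_0f=f$, and $Q_mf$ is the constant $f(0)$. Fix $k$, and mark the data of level $k+1$ by primes. Both families of functions sum to $1$, so
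\begin{equation}\label{diff}
(Q_k-Q_{k+1})f=\sum_{i,l}(\lambda_if-\lambda'_lf)\,\varphi_i\varphi'_l .
\end{equation}
Put $w_{il}=\mu_k(\Omega_i\cap\Omega'_l)$. Only $\lesssim1$ products $\varphi_i\varphi_l'$ are nonzero at an end of an edge $uv$, and each changes by $\lesssim\rho_k(u,v)$ along it. This gives the first of the following inequalities, for any numbers $\theta_{il}$. Lemma 5(a,d) gives the second.
\begin{equation}\label{two}
\E\Bigl(\sum_{i,l}\theta_{il}\varphi_i\varphi'_l\Bigr)\lesssim\sum_{i,l}w_{il}\theta_{il}^2,\qquad
\sum_{i,l}w_{il}(\lambda_if-\lambda'_lf)^2\lesssim\E(f).
\end{equation}

Form a graph whose nodes are the distinct functionals on the two levels. Each pair $(i,l)$ with $w_{il}>0$ and $\lambda_i\ne\lambda'_l$ gives an edge of weight $w_{il}$. The other pairs contribute nothing to (\ref{diff}). Partition the edges by Lemma 2.

On each piece $K$ we use a weighted Haar basis \cite{GS}. Split its nodes recursively into two sets of nearly equal cardinality. To each split attach a function $\chi$ that is constant on each of the two sets and zero elsewhere, with mean zero and norm one for the weights $\deg_K$. These functions form an orthonormal basis of the functions of mean zero. Each node lies in $O(\log n)$ of their supports.

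For every piece $K$ and every $\chi$ on it, define a row of $\Lambda_k$ and a column of $Y_k$ by
\[
(\Lambda_kf)_\chi=\sum_\lambda\deg_K(\lambda)\chi(\lambda)\,\lambda f,\qquad
y_\chi=\sum_{(i,l)\in K}\bigl(\chi(\lambda_i)-\chi(\lambda'_l)\bigr)\varphi_i\varphi'_l .
\]
Expanding $\lambda\mapsto\lambda f$ in the Haar basis of each piece turns (\ref{diff}) into $Q_k-Q_{k+1}=Y_k\Lambda_k$.

Parseval's identity, (\ref{var}) and (\ref{two}) show that $\Lambda_k$ is bounded. A combination $\sum_\chi\alpha_\chi\chi$ has energy at most $2\sum_\chi\alpha_\chi^2$ on its piece. So (\ref{two}) also shows that $Y_k$ is bounded.

The bounds on the size of $\Lambda_k$ follow from Lemma 5(c), since each node occurs in $\lesssim1$ Haar functions. Row sparsity of $Y_k$ follows from Lemma 5(a). If $\varphi_i\varphi'_l$ is nonzero at a point of $T_{k+1}$, then $\lambda_i=\lambda'_l$ by Lemma 5(b). Thus every $y_\chi$ vanishes on $T_{k+1}$.

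Finally, sum over $k$, restrict to odd $f$, and replace each column by its odd part. \qquad$\Box$

\section*{4. An ILU preconditioner with sparse inverse factors}

The expansion in Theorem 2 may have more than $n$ coefficients. We now replace it by a triangular change of variables.

\head{Theorem 3.} \textit{Let $F$ be symmetric and strictly diagonally dominant with positive diagonal. After a symmetric permutation of $F$, there is an upper triangular $R$ with $\nnz(R)+\nnz(R^{-1})\lesssim n$ and
\[
x^TFx\lesssim|Rx|^2\lesssim x^TFx\qquad\text{for all }x .
\]}

The proof needs two lemmas and two algorithms. Write $\lev(j)=k$ for $j\in V_k$, and let $r_k$ be the number of rows of $\Lambda_k$. We have $|V_{k-t}|\ge(12/11)^t|S_k|/12$ and $r_k\lesssim|S_k|$. Hence there is an integer $t\ge1$ with $C_0^t\lesssim1$ and
\begin{equation}\label{room}
m(|S_k|+r_k)\le\frac{|V_{k-t}|}{24m^2}\qquad(t\le k<m).
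\end{equation}

By Lemma 3(b), a function on $S_{k+1}$ extends uniquely to $S_k$ once the values of $b_j$, $j\in V_k$, are prescribed. We call this an \emph{extension step}. A succession of at most $t$ such steps is bounded, by Lemma 3(c). It is also row sparse, because each $j$ has at most one parent $p(j)$. If $t\ge m$, the matrix with rows $b_j$ therefore proves Theorem 3. So assume that $t<m$.

\head{Lemma 6.} \textit{There are vectors $g_j\in\R^V$, $j\in V$, which are the columns of a bounded matrix and have the following properties. Vectors of one level have disjoint supports, $g_j$ vanishes on $S_{\lev(j)+1}$, and
\begin{equation}\label{bi}
b_jg_j=1,\qquad b_ig_j=0\quad\text{if }i\ne j\text{ and }\lev(i)\ge\lev(j)-t .
\end{equation}}

\pf Let $j\in V_k$ and $k'=\max(k-t,0)$. Extend $e_j$ from $S_k$ to $S_{k'}$ by extension steps with zero data. The result has values in $\{0,1,-1\}$ and norm at most $2C_0^t\delta_j$. For different $j\in V_k$ these functions have disjoint supports. Their harmonic extensions $u_j$ therefore satisfy $\sum_j|u_j|\le1$ pointwise.

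Put $g_j=\delta_j^{-1}\operatorname{sign}(u_j)\max(0,2|u_j|-1)$, entry by entry. These vectors have disjoint supports. They agree with $u_j/\delta_j$ on $S_{k'}$, which gives (\ref{bi}) and the vanishing on $S_{k+1}$. The truncation is odd and $2$-Lipschitz, so $\|g_j\|\le4C_0^t$. An edge meets at most two supports of one level. Hence $\|\sum_{j\in V_k}\alpha_jg_j\|^2\le2\sum_j\alpha_j^2\|g_j\|^2$. It remains to sum over the $m$ levels. \qquad$\Box$

\medskip

We next choose a set $H\subset V$ of \emph{hosts}. Put $V'=V\setminus H$ and $V'_k=V_k\setminus H$. The numbers $b_jx$, $j\in H$, will serve as the entries of auxiliary vectors
\[
\sigma_\ell=(\sigma_{\ell,k})_{k\ge\ell}\quad(t\le\ell<m),\qquad a_\ell=(a_{\ell,k})_{k\ge\ell}\quad(t<\ell<m),
\]
where $\sigma_{\ell,k}\in\R^{V'_k}$ and $a_{\ell,k}\in\R^{r_k}$. The entries of these two blocks are said to have \emph{degree} $k$.

\head{Lemma 7.} \textit{One can choose $H$, together with a bijection that assigns each entry of degree $k$ to a host in $V_{k-t}$, so that $b_ig_j=0$ for distinct hosts $i,j$. Moreover, $\nnz(g_j)\lesssim n/|S_k|$ for every host $j\in V_{k-t}$.}

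\pf Give each $i\in V_r$ the mass $1/|V_r|$, so that the total mass is $m$. Say that $j$ \emph{blocks} $i$ if $\lev(i)<\lev(j)$ and $b_ig_j\ne0$. The row $b_i$ has at most two nonzero entries, so $i$ is blocked by at most two vertices of each level.

Let the cost of $j$ be the mass that it blocks plus $\nnz(g_j)/n$. The costs on one level sum to at most $2m+1\le3m$. Call $j\in V_r$ \emph{cheap} if its cost is at most $12m/|V_r|$. At least three quarters of $V_r$ is cheap.

Treat the degrees $k=m-1,\dots,t$ in this order. When degree $k$ is reached, $V'_k$ is already known. Choose the required hosts among the cheap vertices of $V_{k-t}$ that no earlier host blocks. By (\ref{room}), the hosts of one level have total cost at most $1/(2m)$. So at most half of $V_{k-t}$ is blocked, and at least a quarter is available. This is enough, again by (\ref{room}).

The first assertion follows from this choice and (\ref{bi}). The second holds because hosts are cheap. \qquad$\Box$

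\medskip

By Lemma 7, $P=I-\sum_{j\in H}g_jb_j$ is a projection onto
\[
X=\{x:\ b_jx=0\text{ for all }j\in H\}.
\]
It is bounded and row sparse. If $x$ vanishes on $S_k$, then so does $Px$. Thus $(Px)|_{S_k}$ depends only on $x|_{S_k}$.

Put $g_j'=Pg_j$ for $j\in V'$. Relation (\ref{bi}) holds with $g'_j$ in place of $g_j$ for $i,j\in V'$. Indeed, a nonzero term $(b_ig_h)(b_hg_j)$ with $h\in H$ requires $\lev(j)>\lev(i)+2t$.

For $\ell\ge t$, let $B^\ell$ have the rows $b_j$ and let $G^\ell$ have the columns $g'_j$, where $j\in V'\cap S_\ell$. Let $\Lambda^\ell$ have the block rows $\Lambda_k$ and let $Y^\ell$ have the block columns $PY_k$, where $k\ge\ell$. Let $X_\ell$ be the space of restrictions of $X$ to $S_\ell$. Define
\[
\Theta_\ell\xi=(B^\ell\xi,\Lambda^\ell\xi),\qquad
\Psi_\ell(\sigma,a)=\bigl(G^\ell\sigma+(I-G^\ell B^\ell)Y^\ell a\bigr)\big|_{S_\ell}\in X_\ell .
\]
Both maps are bounded, and $\Psi_\ell$ is row sparse. The matrices $PY_k$ with $k<\ell$ vanish on $S_\ell$. So Theorem 2 gives $(Y^\ell\Lambda^\ell\xi)|_{S_\ell}=\xi$ for $\xi\in X_\ell$. Consequently
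\begin{equation}\label{inv}
\Psi_\ell\Theta_\ell\xi=\xi\qquad(\xi\in X_\ell).
\end{equation}
We also have
\begin{equation}\label{hole}
(I-G^\ell B^\ell)PY_k=0\ \text{ on }S_k\qquad(k\ge\ell).
\end{equation}
To see this, let $y$ be a column of $PY_k$, so that $y$ vanishes on $S_{k+1}$. On $S_k$, the vector $(I-G^\ell B^\ell)y$ agrees with $y-\sum_{j\in V_k'}g_j'b_jy$. The latter lies in $X$, vanishes on $S_{k+1}$, and is annihilated by $b_i$ for $i\in V'_k$. Hence it is annihilated by all $b_i$, $i\in V_k$, and vanishes on $S_k$.

The first algorithm defines $R$, and the second inverts it.

\head{Algorithm 1: the map $x\mapsto y=Rx$}
\begin{enumerate}
\item Set $x':=Px$. Read all $\sigma_\ell$ and $a_\ell$ from the numbers $b_jx$, $j\in H$.
\item Set $u:=\sigma_t-B^tx'$, $\ \xi:=x'+G^tu$ and $\xi_t:=\xi|_{S_t}$.
\item For $j\in V'$, set $v_j:=b_j\xi-u_j$, where $u_j=0$ if $j\notin S_t$.
\item For $t<\ell<m$, set $\xi_\ell:=\Psi_\ell(\sigma_\ell,a_\ell)$.
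\item For $t<\ell<m$, set $(o_\ell,c_\ell):=(\sigma_\ell,a_\ell)+\Theta_\ell(\xi_{\ell-1}|_{S_\ell}-\xi_\ell)$.
\item For $t\le\ell<m$ and $j\in V_\ell'$, set $w_j:=b_j\xi_\ell$.
\item Return $y=(v,w,(o_\ell,c_\ell)_{t<\ell<m})$.
\end{enumerate}

\head{Algorithm 2: the map $y\mapsto x$}
\begin{enumerate}
\item For $t<\ell<m$, set $\eta_\ell:=\Psi_\ell(o_\ell,c_\ell)$. Let $\eta_m$ be the empty vector.
\item For $t\le\ell<m$, extend $\eta_{\ell+1}$ to $\xi_\ell$ by one extension step, with data $w_j$ on $V'_\ell$ and zero at the hosts.
\item For $t<\ell<m$, set $(\sigma_\ell,a_\ell):=(o_\ell,c_\ell)-\Theta_\ell(\eta_\ell-\xi_\ell)$.
\item Extend $\xi_t$ to $\xi$ by $t$ extension steps, with data $v_j$ on $V'\setminus S_t$ and zero at the hosts.
\item Set $u:=B^t\xi-v|_{V'\cap S_t}$, $\ x':=\xi-G^tu$ and $\sigma_t:=u+B^tx'$.
\item Return $x:=x'+\sum_{j\in H}\beta_jg_j$, where $\beta_j$ is the auxiliary entry assigned to $j$.
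\end{enumerate}

None of the loops over $\ell$ is a recursion. This is why neither fill nor norms compound over the levels.

\medskip
\noindent\textbf{Proof of Theorem 3.} \emph{Invertibility.} The vector $w$ has the length of $\sigma_t$, and $(o_\ell,c_\ell)$ has the length of $(\sigma_\ell,a_\ell)$. So $y$ has $|V'|+|H|=n$ entries. By (\ref{inv}), the output of Algorithm 1 satisfies $\Psi_\ell(o_\ell,c_\ell)=\xi_{\ell-1}|_{S_\ell}$. Since $\xi\in X$ and $\xi_\ell\in X_\ell$, steps 2 and 4 of Algorithm 2 recover these functions. The other steps then recover $x$. Thus $R$ is invertible, and Algorithm 2 applies $R^{-1}$.

\emph{Norms.} Each algorithm has a fixed number of steps, and each step consists of $O(m)$ bounded maps. Hence $|Rx|\lesssim\|x\|\lesssim|Rx|$. By Lemma 3, $x^TFx\le\|x\|^2\le3x^TFx$.

\emph{Sparsity.} In Algorithm 1, every vector except $c_\ell$ is a row sparse function of $x$. The vector $c_\ell-a_\ell$ is $\Lambda^\ell$ applied to such a function. So $\nnz(R)\lesssim n$ by (\ref{nnz}).

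In steps 1--5 of Algorithm 2, every vector except $a_\ell$ is a row sparse function of $y$. By (\ref{nnz}) and Theorem 2, the matrix of $y\mapsto a_{\ell,k}$ has $\lesssim|S_k|$ nonzero entries. Therefore the linear forms $\beta_j$ of degree $k$ have $\lesssim|S_k|$ nonzero coefficients altogether. In step 6, each of them multiplies a column with $\lesssim n/|S_k|$ nonzero entries, by Lemma 7. Summing over $k$ gives $\nnz(R^{-1})\lesssim n$.

\emph{Triangularity.} List $V$ by decreasing level. Within a level, put the hosts of $\sigma$-entries before the hosts of $a$-entries. Write $\beta_j=b_jx$ for all $j\in V$. By Lemma 3(b), the map $x\mapsto\beta$ is lower triangular, and $x|_{S_k}$ depends only on $\beta|_{S_k}$. We show that each output is one $\beta_j$ plus a combination of earlier ones, with a different $j$ for each output.

Let $j\in V'_r$. By (\ref{bi}) for the vectors $g_h$ and $g_i'$,
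\[
v_j=\beta_j-\sum_{\substack{h\in H\\ \lev(h)>r+t}}(b_jg_h)\beta_h+\sum_{\substack{i\in V'\\ \lev(i)>r+t}}(b_jg'_i)u_i .
\]
Here $u_i$ depends only on $x|_{S_{\lev(i)}}$ and on the number $\beta_h$ of one host of level $\lev(i)-t>r$. So $v_j$ has the required form.

Now fix $t\le k<m$. Call a linear form \emph{old} if it involves only those $\beta_j$ with $\lev(j)>k-t$. The entries of $x|_{S_k}$ are old, and so are all auxiliary entries of degree greater than $k$. Write $\sigma_\ell(j)$ and $o_\ell(j)$ for the entries with index $j$. For $t\le\ell\le k$ we have
\[
\xi_\ell=\sum_{j\in V'_k}\sigma_\ell(j)\,g'_j+\text{old}\qquad\text{on }S_k .
\]
For $\ell=t$ this follows from step 2, since the $g'_j$ of level below $k$ vanish on $S_k$. For $\ell>t$ it follows in the same way, using (\ref{hole}) for the blocks $a_{\ell,k'}$ with $k'\le k$.

Thus $b_j\xi_\ell=\sigma_\ell(j)+\text{old}$ for $j\in V'_k$. Steps 5 and 6 give
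\[
w_j=\sigma_k(j)+\text{old},\qquad o_\ell(j)=\sigma_{\ell-1}(j)+\text{old}\quad(t<\ell\le k).
\]
These outputs correspond exactly to the $\sigma$-entries of degree $k$. Finally, $\Lambda_k$ reads only values on $S_k$. So block $k$ of $c_\ell$ is $a_{\ell,k}$ plus a combination of old forms and $\sigma$-entries of degree $k$.

After the outputs are reordered accordingly, $R$ is lower triangular. Reversing both orders makes it upper triangular. \qquad$\Box$

\medskip
\noindent\textbf{Proof of Theorem 1.} Let $\mathbf 1$ be the vector of ones. The vectors $p=\hat A^{-1}\mathbf 1$ and $q=\hat A^{-T}\mathbf 1$ are positive. Put $E_1=\operatorname{diag}(q_i\operatorname{sign}a_{ii})$ and $E_2=\operatorname{diag}(p_i)$. Then $A'=E_1AE_2$ has positive diagonal and is strictly diagonally dominant by rows and by columns.

Take $F$ from Lemma 1 for $A'$, and take the permutation and $R$ from Theorem 3. Since $\kappa_2(F^{1/2}R^{-1})\lesssim1$, we obtain $\kappa_2(R^{-T}A'R^{-1})\lesssim1$. Write
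\[
R^{-T}E_1=D_1W,\qquad E_2R^{-1}=ZD_2,
\]
with $W$ and $Z^T$ lower unitriangular. Then $Z$ and $W^T$ have the pattern of $R^{-1}$, and their inverses have the pattern of $R$.

If $A$ is symmetric with positive diagonal, then $E_1=E_2$. Hence $W=Z^T$ and $D_1=D_2$. \qquad$\Box$

\section*{5. A limitation of the M-matrix sign pattern}

On an M-matrix, ILUFF and ordinary ILU with dropping give factors with nonpositive off-diagonal entries. There is then no cancellation in (\ref{rec}). The next theorem shows that the symmetric case of Theorem 1 fails under this restriction. It concerns the exact inverse of $U$, not the approximate inverse that ILUFF holds after dropping. Inequalities between symmetric matrices are inequalities of quadratic forms.

\head{Theorem 4.} \textit{Let $A=I-(1-n^{-2})\mathbf 1\mathbf 1^T/n$, which is a symmetric M-matrix. Let $U$ be upper unitriangular with nonpositive off-diagonal entries, and let $D$ be positive diagonal. If $A\preceq U^TD^{-1}U\preceq\kappa A$, then $\kappa\cdot\nnz(U^{-1})\ge n^{3/2}/50$.}

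\pf If $\bar x$ is the mean of $x$, then $x^TAx=\sum_i(x_i-\bar x)^2+\bar x^2/n\le|x|^2$. Let $\nnz(U^{-1})=sn$, and suppose that $\kappa s<\sqrt n/50$. Let $S$ consist of the last $k=\lfloor n/(32\kappa s)\rfloor\ge1$ indices.

For $f\in\R^S$, let $Jf$ be the extension with $UJf=0$ off $S$. It minimizes the form $U^TD^{-1}U$ among all extensions. So $(Jf)^TA(Jf)\le\kappa\,x^TAx$ for every extension $x$ of $f$.

The sign condition gives $J\ge0$ and $U_{SS}^{-1}\ge I$ entrywise. The last $k$ columns of $U^{-1}$ form $JU_{SS}^{-1}$, so $\nnz(J)\le sn$. The vector $J\mathbf 1$ equals $1$ on $S$ and has energy at most $\kappa/n\le1/8$. Hence all its entries are at least $1/2$.

At most $2s$ columns of $J$ have more than $n/2$ nonzero entries. Let $g$ be their sum. Every other column $z$ satisfies $|z|^2\le2z^TAz\le2\kappa$. By the Cauchy--Schwarz inequality, the entries of these other columns sum to at most $(2\kappa ksn)^{1/2}\le n/4$. Thus $\bar g\ge1/4$.

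But $g$ vanishes at $k-2s$ or more points of $S$. Therefore $(k-2s)/16\le g^TAg\le2\kappa s$. This gives $k\le34\kappa s$ and $n\le1120(\kappa s)^2$, a contradiction. \qquad$\Box$

\medskip

The Laplacian of a bounded-degree expander plus $n^{-2}I$ lies between two constant multiples of this $A$. So the same bound, with another constant, holds for a sparse M-matrix under every ordering.

\section*{6. Conclusion}

Every real nonsingular H-matrix has, in a suitable ordering, one preconditioner that is of nearly linear size both as an ILU factorization and as a factored approximate inverse. The scaled two-sided preconditioned matrix has polylogarithmic condition number. The two-sided sparsity on which ILUFF relies is therefore attainable in principle, although in the symmetric case it requires leaving the M-matrix sign pattern.

The exponent $C$ has not been optimized, the construction uses dense intermediate matrices, and we report no numerical experiments. We do not know whether such factors can be found in nearly linear time, or whether the condition number can be bounded by a constant.

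\end{document}
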